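\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\title{Minimax-Optimal Semiparametric Contextual Dynamic Pricing\\
by Plain Optimism: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimax regret theorem of Gong, Zhang, Miao, and
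Zhang for contextual pricing with arbitrary covariates, bounded purchase
quantities, and a $\beta$-H\"older demand link of unrestricted shape. Their
layered elimination scheme turns out to be unnecessary. Posting the price with
the largest upper confidence bound attains their finite-sample guarantee with
smaller constants, and hence regret
$\widetilde{\mathcal O}(T^{(\beta+1)/(2\beta+1)})$ for every $\beta\ge1$. The
analysis consists of one ridge-regression lemma and one Taylor expansion. A
brief supplement recovers the guarantee for the layered policy itself. For the
matching lower bound, a randomly rescaled equal-revenue valuation replaces the
original smoothing, truncation, and compensation steps.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} contextual dynamic pricing; semiparametric demand;
optimism; equal-revenue distribution; minimax regret.

\section{Introduction}

In semiparametric contextual pricing, a customer's valuation is a linear
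function of observed covariates plus a shock of unknown law. Expected demand at
price $p$ and covariate $\bm x$ then has the form
$g(p-\bm x^\top\bm\theta_\star)$. The seller has to learn both
$\bm\theta_\star$ and $g$ from sales, and pays for this knowledge in lost
revenue.

\citet{GZMZ} determined the size of this loss when $g$ is $\beta$-H\"older, the
covariates are arbitrary, and revenue may have any number of modes. Up to
logarithmic factors, the minimax regret over $T$ periods is
$T^{(\beta+1)/(2\beta+1)}$. Their layered decision-partitioning (LDP) policy
estimates the valuation index with a pilot, divides the residual prices into
bins, and keeps a hierarchy of regressions in each bin. In every main period, it
passes a grid of prices through successive rounds of elimination. The proof
shows that a good price survives, bounds the number of observations in each
layer, and adds up the losses over three regimes of layers.

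Our starting point is that the hierarchy is not needed. In linear bandits,
layers were introduced to make observations conditionally independent
\citep{Auer,Chu}. The confidence radius of the LDP policy, however, comes from a
self-normalized inequality, which holds under any nonanticipating sampling rule.
The seller may therefore keep one regression per bin and post the most
optimistic price. Distant revenue modes need no special protection, because the
posted price has an index at least as large as that of the optimal price,
wherever the latter lies.

What remains is a short calculation. Suppose that demand in each of $N$ bins is
linear in known features up to an error $b$. Ignoring dimension and logarithmic
factors, the confidence radii over $n$ visits to a bin add up to
$(1+b\sqrt n)\sqrt n=\sqrt n+bn$. The regret is thus $\sqrt{NT}+bT$, and
$b\asymp N^{-\beta}$ gives the rate. The estimate behind this calculation also
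gives the accuracy and the cost of the pilot.

The lower bound has a different obstacle. It needs a smooth valuation law with
a prescribed mean, a prescribed support bound, and an interval of optimal
prices. \citet{GZMZ} build one by repairing a nonsmooth demand curve in several
stages. We use the fact that an equal-revenue curve stays flat when the
valuation is rescaled. Multiplying the valuation by a smooth random factor of
mean one therefore smooths its law, while keeping its mean and a flat optimal
region.

\section{Contributions and Related Literature}

\paragraph{Contributions.}
The minimax theorem is due to \citet{GZMZ}. We simplify the proofs of both
halves under the same assumptions; see Table~\ref{tab:compare}.

\begin{itemize}
\item \textbf{An upper bound without layers.}
Theorem~\ref{thm:upper} gives the bound of their Theorem~5.4 for a policy with
no layers, elimination, or price grid. It covers the same range of tuning
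parameters and has the same dependence on the dimension and the confidence
level. Proposition~\ref{prop:ldp} derives their statement for the LDP policy
from the same estimates. Remark~\ref{rem:nocorrection} shows that, in fixed
dimension, their pilot correction can be dropped too.

\item \textbf{An explicit hard instance.}
Theorem~\ref{thm:lower} recovers their Theorem~5.6, with a constant context and
binary demand, from a baseline valuation defined by one formula.
\end{itemize}

Apart from textbook facts, the only external result we use is the
self-normalized inequality of \citet{APS}, on which the original proof also
relies.

\begin{table}[htb]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & \citet{GZMZ} & This paper\\
\midrule
Estimation & Separate pilot and bin analyses & One lemma for both\\
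One-period loss & Discretization and survival across layers & Optimism\\
Cumulative loss & Sum of radii, layer occupancy, three regimes & Sum of radii\\
Flat baseline & Envelope, kink smoothing, tail truncation & Random rescaling\\
Zero-mean shocks & A remote compensating perturbation & An odd bump\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

\paragraph{Semiparametric contextual dynamic pricing.}
The closest work is \citet{GZMZ}, and we know of no other proof of their
theorem. We take from them the model, the local features, the confidence radius,
and the plan of perturbing a flat revenue curve. Every property of these objects
that we need is proved below. The pilot, which posts a uniform price whenever
the current covariate is poorly covered, goes back to \citet{Tullii}, who
settled the Lipschitz case with binary demand. The LDP architecture comes from
\citet{GYZ}. \citet{Luo} earlier followed a pilot phase by an optimistic phase,
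with slower rates. Under strong unimodality, \citet{Fan} obtain a faster rate
when $\beta>2$.

\paragraph{Nonparametric and multimodal pricing.}
Without covariates, optimism over binwise polynomial regressions attains the
same exponent \citep{WCS,LWS}. Our price selection rule is theirs, applied to
residual bins. Perturbed equal-revenue distributions appear in the pricing lower
bounds of \citet{KL}, and bumps with zero integral are a standard device in
nonparametric lower bounds \citep{Tsybakov}. Multiplicative smoothing is also a
standard operation, although we have not seen it used for this construction.

\paragraph{Misspecified linear bandits.}
Enlarging a confidence ellipsoid by $b\sqrt n$ to absorb a uniform approximation
error $b$ is a known technique \citep{LSW,Zanette}. Lemma~\ref{lem:ridge}
combines it with the analysis of \citet{APS}, and we claim no novelty for that
lemma.

\paragraph{Organization.}
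Section~\ref{sec:model} recalls the model, Section~\ref{sec:algorithm} defines
the policy, and Section~\ref{sec:regret} states the regret bounds.
Appendix~\ref{app:proofs} contains the proofs.

\section{Problem Formulation}
\label{sec:model}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$ and $\|\bm z\|_V=(\bm z^\top V\bm z)^{1/2}$, and let
$\Pi_I$ be the projection onto an interval $I$. For a smoothness order
$\beta\ge1$, let $m$ be the largest integer strictly below $\beta$, and put
\[
  \alpha=\frac{\beta+1}{2\beta+1}.
\]

\paragraph{Basic Model.}
In period $t\in[T]$, the seller sees $\bm x_t\in\mathcal X\subset\R^d$, posts
$p_t\in[0,B]$, and sees a quantity $y_t\in[0,D]$. Covariates have Euclidean norm
at most $C_x$ and may depend on the past in any way. Let $\mathcal F_t$ be the
history through period $t$. Let $\mathcal G_t$ be generated by
$\mathcal F_{t-1}$, $\bm x_t$, and the seller's period-$t$ randomization, so
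that $p_t$ is $\mathcal G_t$-measurable. The valuation is
\[
  v_t=u_t+\epsilon_t,\qquad u_t=\bm x_t^\top\bm\theta_\star,\qquad
  \|\bm\theta_\star\|_2\le C_\theta .
\]
The shocks are i.i.d.\ with mean zero, and $\epsilon_t$ is independent of
$\mathcal G_t$. The quantity $y_t$ is positive exactly when $v_t\ge p_t$.

\begin{assumption}[Bounded valuations]
\label{ass:bounded}
For some $B_\epsilon\in(0,B/2)$, we have $|\epsilon_t|\le B_\epsilon$ and
$\bm x^\top\bm\theta_\star\in[B_\epsilon,B-B_\epsilon]$ for all
$\bm x\in\mathcal X$.
\end{assumption}

\begin{assumption}[Demand response]
\label{ass:response}
There is an unknown measurable $q:\R\to[0,D]$, positive on $[0,B]$ and zero
elsewhere, with $\E[y_t\mid\mathcal G_t\vee\sigma(v_t)]=q(v_t-p_t)$.
\end{assumption}

\paragraph{Revenue and Regret.}
Every residual $p-u_t$ with $p\in[0,B]$ lies in
$\mathcal I_g=[-B+B_\epsilon,B-B_\epsilon]$. On this interval define the link
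$g(u)=\E[q(\epsilon_t-u)]\in[0,D]$. Then
$\E[y_t\mid\mathcal G_t]=g(p_t-u_t)$, and we set
\[
  \Rev_t(p)=p\,g(p-u_t),\qquad
  \Reg(T)=\sum_{t=1}^T\Bigl(\max_{p\in[0,B]}\Rev_t(p)-\Rev_t(p_t)\Bigr).
\]

\paragraph{Regularity.}
The only further restriction on the link is smoothness.

\begin{assumption}[Smooth link]
\label{ass:smooth}
The link is $m$ times differentiable, and
$|g^{(m)}(u)-g^{(m)}(u')|\le L_g|u-u'|^{\beta-m}$ for all
$u,u'\in\mathcal I_g$.
\end{assumption}

The seller knows $T$ and the \emph{primitives} $\beta,L_g,B,D,C_x,C_\theta$.
Assumptions~\ref{ass:bounded}--\ref{ass:smooth} are in force throughout.

\section{Algorithm}
\label{sec:algorithm}

The policy takes a number of bins $N$, a pilot accuracy $\eta$, a ridge
parameter $\lambda>0$, and a confidence level $\delta\in(0,1)$. The bin width is
$h=2B/N$, and we require $0<\eta\le h$.

\subsection{Adaptive Pilot Estimation}

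Each period is either a \emph{pilot round} or a \emph{main round}. With sums
taken over the pilot rounds $i<t$, define
\[
  M_t=I_d+\sum_i\bm x_i\bm x_i^\top,\qquad
  \widehat{\bm\theta}_t=M_t^{-1}\sum_iB\ind\{y_i>0\}\bm x_i,\qquad
  \widehat u_t=\Pi_{[0,B]}(\bm x_t^\top\widehat{\bm\theta}_t).
\]
Put $\ell_0=d\log(1+TC_x^2/d)$ and
$\gamma_T=B\sqrt{\ell_0+2\log(4/\delta)}+C_\theta$. Period $t$ is a pilot round
if $\gamma_T\|\bm x_t\|_{M_t^{-1}}>\eta$, and its price is then drawn uniformly
from $[0,B]$.

\begin{lemma}[Pilot cost and accuracy]
\label{lem:pilot}
The number of pilot rounds is at most
\[
  T_{\rm exp}=\min\Bigl\{T,\ \frac{\ell_0}{\log(1+\eta^2/\gamma_T^2)}\Bigr\}.
\]
The event $\mathcal E$ that $|\widehat u_t-u_t|\le\eta$ in every main round has
probability at least $1-\delta/4$.
\end{lemma}

\subsection{Pilot-Corrected Local Regression}

Let $a_j=-B+(j-1)h$ for $j\in[N]$. An \emph{action} in a main round is a pair
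$(j,p)\in[N]\times[0,B]$ whose offset $\zeta=p-\widehat u_t-a_j$ lies in
$[0,h]$. Every price in $[0,B]$ belongs to some action. The feature vector of an
action is
\begin{equation}
\label{eq:feature}
  \psi_t(j,p)=\Bigl(1,\ \bigl(\zeta^i+i\zeta^{i-1}\widehat u_t\bigr)_{i=1}^m,\
  \bigl(-i\zeta^{i-1}\bm x_t\bigr)_{i=1}^m\Bigr)\in\R^k,
  \qquad k=1+m(d+1).
\end{equation}

\begin{lemma}[Local linearity]
\label{lem:taylor}
There are constants $C_\psi\ge1$, $C_z$, and $C_l$, depending only on the
primitives, and fixed vectors $\bm z_j$ with $\|\bm z_j\|_2\le C_z$, such that
every action satisfies $\|\psi_t(j,p)\|_2\le C_\psi$ and, on $\mathcal E$,
\[
  \bigl|g(p-u_t)-\psi_t(j,p)^\top\bm z_j\bigr|\le b:=C_l(h^\beta+\eta^2).
\]
\end{lemma}

Each bin keeps one ridge regression. Let $\Psi_t^j$ be the set of rounds before
$t$ that were recorded in bin $j$. Writing $\psi_i=\psi_i(j_i,p_i)$ for the
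feature of the action taken in round $i$, set
\[
  V_t^j=\lambda I_k+\sum_{i\in\Psi_t^j}\psi_i\psi_i^\top,\qquad
  \widehat{\bm z}_t^j=(V_t^j)^{-1}\sum_{i\in\Psi_t^j}y_i\psi_i,\qquad
  \widehat g_t(j,p)=\Pi_{[0,D]}\bigl(\psi_t(j,p)^\top\widehat{\bm z}_t^j\bigr).
\]

\subsection{Optimistic Decision Making}

Let $S=\max\{1,\lceil\log_2\sqrt T\rceil\}$ and
\[
  \iota_T=2\log(4SN/\delta)+k\log(1+T/\lambda),\qquad
  \rho=C_\psi D\sqrt{\iota_T}+C_z\sqrt\lambda .
\]
Our policy could use $S=1$. We keep the larger value so that the same formulas
serve the LDP policy. The radius and the index of an action are
\begin{align*}
  r_t(j,p)&=\min\Bigl\{D,\ \bigl(\rho+b\,|\Psi_t^j|^{1/2}\bigr)
     \|\psi_t(j,p)\|_{(V_t^j)^{-1}}+b\Bigr\},\\
  U_t(j,p)&=p\min\bigl\{D,\ \widehat g_t(j,p)+r_t(j,p)\bigr\},
\end{align*}
with $r_t(j,p)=D$ when $\Psi_t^j$ is empty. In each bin the index is continuous
on a compact set of prices, so its maximum is attained.

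\begin{algorithm}[htb]
\caption{Optimistic Pricing with an Adaptive Pilot}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
  \If{$\gamma_T\|\bm x_t\|_{M_t^{-1}}>\eta$}
    \State Post $p_t\sim\mathrm{Unif}[0,B]$ and update the pilot
  \Else
    \State Let $(j_t,p_t)$ be the lexicographically first action maximizing $U_t$
    \State Post $p_t$ and record the round in bin $j_t$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The next result holds however the actions are chosen. Define
\begin{gather*}
  C_\omega=\max\bigl\{1+\sqrt2\,C_\psi\max\{C_\psi,C_z\},\
     C_l(1+\sqrt2\,C_\psi)\bigr\},\\
  A_1=C_\omega\bigl(D\sqrt{\iota_T}+\sqrt\lambda\bigr)\sqrt{\iota_T},\qquad
  A_2=C_\omega(h^\beta+\eta^2)\sqrt{\iota_T}.
\end{gather*}

\begin{proposition}[Confidence bound and cumulative radius]
\label{prop:ucb}
Suppose that, in each main round, the action $(j_t,p_t)$ and the decision
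whether to record the round in bin $j_t$ are $\mathcal G_t$-measurable.
\begin{enumerate}
\item[(i)] On $\mathcal E$, outside an event of probability at most
$\delta/(4S)$, every action in every main round satisfies
$0\le U_t(j,p)-\Rev_t(p)\le2p\,r_t(j,p)$.
\item[(ii)] On every path, if $n$ rounds are recorded in total, their radii
$r_t(j_t,p_t)$ sum to at most $A_1\sqrt{Nn}+A_2n$.
\end{enumerate}
\end{proposition}

\section{Regret Analysis}
\label{sec:regret}

\subsection{Upper Bound}

Part (i) of Proposition~\ref{prop:ucb} bounds the loss of an optimistic price by
$2B$ times its radius, and part (ii) adds up the radii.

\begin{theorem}[Regret upper bound]
\label{thm:upper}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}
\label{eq:upper}
  \Reg(T)\le BD\,T_{\rm exp}+2BA_1\sqrt{NT}+2BA_2T .
\end{equation}
If $N=\lceil T^{1/(2\beta+1)}\rceil$ and $\eta^2=\min\{h^2,h^\beta\}$, then on
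the same event
\begin{equation}
\label{eq:rate}
  \Reg(T)\le C\Bigl[d(1+\gamma_T^2)\log\Bigl(1+\frac{TC_x^2}{d}\Bigr)
  +(1+\sqrt\lambda)\iota_T\Bigr]T^{\frac{\beta+1}{2\beta+1}},
\end{equation}
where $C$ depends only on the primitives.
\end{theorem}

The bound in Theorem~5.4 of \citet{GZMZ} is \eqref{eq:upper} with coefficients
$64$ and $16$ in place of $2$ and $2$, plus $(8BD+L_{\rm Rev})\sqrt T$. Here
$L_{\rm Rev}$ is a Lipschitz constant for $\Rev_t$ that depends only on the
primitives.

\paragraph{The layered policy.}
The minimax rate needs no further upper bound. Since the original theorem is
stated for the LDP policy, we cover that policy too. It uses the same pilot and
keeps $S$ copies, or \emph{layers}, of the $N$ regressions. In a main round, its
initial candidates are the prices $\widehat u_t+w\in[0,B]$ with $w$ in
\[
  \mathcal W=\{-B+iT^{-1/2}:i=0,1,\dots,\lfloor2B\sqrt T\rfloor\}\cup\{0,B\},
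\]
each paired with one bin that contains $w$. Put $D_s=D2^{-s}$. The policy visits
the layers $s=1,2,\dots$ in turn, computing $r_t$ and $U_t$ from the current
layer.
\begin{itemize}
\item If $s=S$, it posts the candidate with the largest index.
\item If $s<S$ and some candidates have $p\,r_t(j,p)>BD_s$, it posts the one
among them with the largest index.
\item Otherwise, it keeps the candidates whose index is within $2BD_s$ of the
largest and moves to layer $s+1$.
\end{itemize}
The round is recorded only in the layer at which the price is posted.

\begin{proposition}[Regret of the layered policy]
\label{prop:ldp}
With probability at least $1-\delta$, the LDP policy satisfies
\[
  \Reg(T)\le BD\,T_{\rm exp}+48BA_1\sqrt{NT}+16BA_2T+(8BD+L_{\rm Rev})\sqrt T,
\]
and hence also \eqref{eq:rate} under the tuning of Theorem~\ref{thm:upper}.
\end{proposition}

\begin{remark}[The pilot correction only saves dimension]
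\label{rem:nocorrection}
By \eqref{eq:taylor} below, on $\mathcal E$ the mean demand of an action in bin
$j$ is within $L_g(2h)^\beta/m!$ of $P_j(p-\bm x_t^\top\bm\theta_\star)$, where
$P_j$ is a fixed polynomial of degree at most $m$ with bounded coefficients.
This expression is a polynomial in $(\bm x_t,p)$ that does not involve the
pilot. If we take as features all monomials of degree at most $m$ in
$(\bm x_t,p)$, then Lemma~\ref{lem:taylor} holds with $k=\binom{d+m+1}{m}$,
$b=C_lh^\beta$, and constants that may depend on $d$. The remaining proof is
unchanged and gives \eqref{eq:upper} with no $\eta^2$ term in $A_2$. Thus
$\eta=h$ already yields regret $\widetilde{\mathcal O}(T^\alpha)$ for fixed $d$.
The features \eqref{eq:feature} serve to keep $k$ linear in $d$.
\end{remark}

\subsection{Lower Bound}

\paragraph{A hard binary-demand subclass.}
Fix a parameter $\bm\theta^\circ$ allowed by the model and a covariate
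$\bm x^\circ\in\mathcal X$. Put
$\mu=(\bm x^\circ)^\top\bm\theta^\circ\in[B_\epsilon,B-B_\epsilon]$ and consider
\begin{equation}
\label{eq:subclass}
  \bm x_t\equiv\bm x^\circ,\qquad\bm\theta_\star=\bm\theta^\circ,\qquad
  y_t=D\ind\{v_t\ge p_t\}.
\end{equation}
Any valuation law on $[\mu-B_\epsilon,\mu+B_\epsilon]$ with mean $\mu$ then
satisfies Assumptions~\ref{ass:bounded} and~\ref{ass:response}, with
$q=D\ind_{[0,B]}$. In terms of its survival function $G(p)=\Prob(v\ge p)$, the
link is $g(u)=DG(\mu+u)$ and the revenue is $DpG(p)$.

\begin{theorem}[Minimax lower bound]
\label{thm:lower}
There are constants $\bar L_g,c>0$ with the following property. For every
$L_g\ge\bar L_g$, every $T\ge1$, and every nonanticipating, possibly randomized
policy, some instance of the form \eqref{eq:subclass} satisfies
Assumptions~\ref{ass:bounded}--\ref{ass:smooth} and has
$\E[\Reg(T)]\ge cT^\alpha$.
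\end{theorem}

\begin{corollary}[Minimax horizon rate]
\label{cor:minimax}
Fix $d$ and the primitives, with $L_g\ge\bar L_g$, and let $\mathcal P(L_g)$ be
the class of all instances of Section~\ref{sec:model}. There is $\bar C<\infty$
such that, for all $T\ge2$,
\[
  cT^\alpha\le\inf_\pi\sup_{\mathcal P(L_g)}\E^\pi[\Reg(T)]
  \le\bar C(\log T)^2T^\alpha .
\]
\end{corollary}

\paragraph{Construction overview.}
The hard instances are perturbations of the following law.

\begin{lemma}[A flat baseline]
\label{lem:baseline}
There are numbers $0<R<p_L<p_U\le B$ and a law on
$[\mu-B_\epsilon,\mu+B_\epsilon]$ with mean $\mu$ whose survival function $G_0$
is infinitely differentiable and satisfies $pG_0(p)\le R$ for all $p\ge0$, with
equality on $[p_L,p_U]$.
\end{lemma}

We cut $[p_L,p_U]$ into $K\asymp T^{1/(2\beta+1)}$ cells and add an odd bump of
height of order $K^{-\beta}$ to $G_0$ in one of them. The positive part of the
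bump creates a better price, and the negative part keeps the mean fixed. Prices
outside that cell reveal nothing about the change.

\section{Conclusion and Future Research}

Once a pilot locates the residual to within one bin, semiparametric pricing
reduces to approximately linear regressions, and ordinary optimism attains the
minimax horizon rate. The policy still needs $\beta$ and $L_g$ to set its
radius. The optimal dependence on $d$ is also left open, since the lower bound
uses a single context.

\appendix
\section{Proofs}
\label{app:proofs}

\paragraph{Proof roadmap.}
We prove one lemma on ridge regression and apply it to the pilot and to each
bin. The upper bounds follow directly. The lower bound is independent of these
arguments and comes last.

\subsection{Proofs for the Contextual Policy}

We use the following form of \citet[Theorem~1]{APS}. Let $(\mathcal H_t)$ be a
filtration and let $\psi_t\in\R^k$ be $\mathcal H_t$-measurable. Let $\xi_t$ be
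$\mathcal H_{t+1}$-measurable, with
$\E[e^{a\xi_t}\mid\mathcal H_t]\le e^{a^2\sigma^2/2}$ for all $a\in\R$. Put
$V_t=\lambda I_k+\sum_{i<t}\psi_i\psi_i^\top$. Then, with probability at least
$1-\delta'$, for all $t$,
\begin{equation}
\label{eq:selfnorm}
  \Bigl\|\sum_{i<t}\xi_i\psi_i\Bigr\|_{V_t^{-1}}^2
  \le\sigma^2\bigl(\log\det(V_t/\lambda)+2\log(1/\delta')\bigr).
\end{equation}

\begin{lemma}[Ridge regression]
\label{lem:ridge}
Let $\Psi\subset[T]$ be random. Suppose that $\{t\in\Psi\}$ and $\psi_t\in\R^k$
are $\mathcal H_t$-measurable, that $\|\psi_t\|_2\le L$, and that
$Y_t\in[0,\sigma]$ is $\mathcal H_{t+1}$-measurable. With sums over
$\Psi_t=\{i\in\Psi:i<t\}$, let $V_t=\lambda I_k+\sum\psi_i\psi_i^\top$ and
$\widehat{\bm z}_t=V_t^{-1}\sum Y_i\psi_i$. Put
$\ell=k\log(1+TL^2/(k\lambda))$. Then, on every path,
\begin{equation}
\label{eq:potential}
  \sum_{t\in\Psi}\log\bigl(1+\|\psi_t\|_{V_t^{-1}}^2\bigr)\le\ell .
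\end{equation}
Moreover, with probability at least $1-\delta'$, for all $t\le T$ and
$\bm z\in\R^k$,
\begin{equation}
\label{eq:ellipsoid}
  \|\widehat{\bm z}_t-\bm z\|_{V_t}\le
  \sigma\sqrt{\ell+2\log(1/\delta')}+\sqrt\lambda\,\|\bm z\|_2
  +\Bigl(\sum_{i\in\Psi_t}b_i^2\Bigr)^{1/2},
\end{equation}
where $b_i=\E[Y_i\mid\mathcal H_i]-\psi_i^\top\bm z$.
\end{lemma}

\begin{proof}
A round $t\in\Psi$ multiplies $\det V_t$ by $1+\|\psi_t\|_{V_t^{-1}}^2$. The sum
in \eqref{eq:potential} therefore equals $\log\det(V_{T+1}/\lambda)$. This is at
most $\ell$ by the arithmetic--geometric mean inequality, since
$\operatorname{tr}V_{T+1}\le k\lambda+TL^2$.

Let $\xi_i=Y_i-\E[Y_i\mid\mathcal H_i]$. Take $V_t^{-1}$-norms in the identity
\[
  V_t(\widehat{\bm z}_t-\bm z)
  =\sum_{i\in\Psi_t}\xi_i\psi_i-\lambda\bm z+\sum_{i\in\Psi_t}b_i\psi_i .
\]
The three terms give the three terms of \eqref{eq:ellipsoid}. For the first, use
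Hoeffding's lemma and apply \eqref{eq:selfnorm} to the features
$\ind\{i\in\Psi\}\psi_i$. For the second, use $V_t\succeq\lambda I_k$. For the
third, the matrix $X$ with columns $(\psi_i)_{i\in\Psi_t}$ satisfies
$XX^\top\preceq V_t$, so $V_t^{-1/2}X$ has operator norm at most one.
\end{proof}

In both applications below, we take $\mathcal H_{T+1}=\mathcal F_T$.

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Apply Lemma~\ref{lem:ridge} to the pilot rounds, with
$\mathcal H_t=\mathcal F_{t-1}\vee\sigma(\bm x_t)$, features $\bm x_t$,
responses $Y_t=B\ind\{y_t>0\}$, ridge parameter $1$, and $\delta'=\delta/4$.
Then $\ell=\ell_0$. Each term of \eqref{eq:potential} exceeds
$\log(1+\eta^2/\gamma_T^2)$, which gives the count.

In a pilot round, given $\mathcal H_t$, the price is uniform on $[0,B]$ and
independent of $v_t\in[0,B]$. Hence
$\E[Y_t\mid\mathcal H_t]=\E[v_t\mid\mathcal H_t]=u_t$. All $b_i$ thus vanish for
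$\bm z=\bm\theta_\star$, and \eqref{eq:ellipsoid} gives
$\|\widehat{\bm\theta}_t-\bm\theta_\star\|_{M_t}\le\gamma_T$. Since
$u_t\in[0,B]$, the Cauchy--Schwarz inequality yields
$|\widehat u_t-u_t|\le\gamma_T\|\bm x_t\|_{M_t^{-1}}$, which is at most $\eta$
in a main round.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $P_j$ be the Taylor polynomial of $g$ of order $m$ at the point
$\Pi_{\mathcal I_g}(a_j)$. This point is at least as close as $a_j$ to every
$u\in\mathcal I_g$, so Assumption~\ref{ass:smooth} gives
\begin{equation}
\label{eq:taylor}
  |g(u)-P_j(u)|\le L_g|u-a_j|^\beta/m!,\qquad u\in\mathcal I_g .
\end{equation}
In particular, $|P_j|\le D+L_g(2B)^\beta$ on $[-B/2,B/2]\subset\mathcal I_g$.
All norms on polynomials of degree at most $m$ are equivalent. Hence some $C_g$,
depending only on the primitives, bounds $P_j$ and its derivatives on $[-B,B]$.
Write $P_j(u)=\sum_{i=0}^mc_i(u-a_j)^i$, so that $|c_i|\le C_g/i!$, and define
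\[
  \bm z_j=\bigl(c_0,\ (c_i)_{i=1}^m,\ (c_i\bm\theta_\star)_{i=1}^m\bigr).
\]
Since $\zeta\le2B$ and $\widehat u_t\le B$, the two norm bounds hold with
\[
  C_z^2=C_g^2\Bigl(1+\sum_{i=1}^m\frac{1+C_\theta^2}{(i!)^2}\Bigr),\qquad
  C_\psi^2=1+\sum_{i=1}^m(2B)^{2i-2}\bigl((2+i)^2B^2+i^2C_x^2\bigr).
\]

Put $e=\widehat u_t-u_t$, so that $p-u_t=a_j+\zeta+e$. Then
\[
  P_j(p-u_t)=\sum_{i=0}^mc_i(\zeta+e)^i,\qquad
  \psi_t(j,p)^\top\bm z_j=c_0+\sum_{i=1}^mc_i(\zeta^i+i\zeta^{i-1}e).
\]
The two expressions differ only by the binomial terms of order at least two in
$e$. On $\mathcal E$ we have $|e|\le\eta\le h\le2B$, so these terms of
$(\zeta+e)^i$ total at most $(2^i-i-1)(2B)^{i-2}\eta^2$ in absolute value. Also
$|\zeta+e|\le2h$. By \eqref{eq:taylor}, the claim holds with
\[
  C_l=\max\Bigl\{\frac{2^\beta L_g}{m!},\
  C_g\sum_{i=2}^m\frac{(2^i-i-1)(2B)^{i-2}}{i!}\Bigr\}.\qedhere
\]
\end{proof}

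These formulas for $C_z$, $C_\psi$, and $C_l$ agree with those of \citet{GZMZ}.

\begin{proof}[Proof of Proposition~\ref{prop:ucb}]
Apply Lemma~\ref{lem:ridge} to each of the $N$ bins, with
$\mathcal H_t=\mathcal G_t$, $Y_t=y_t$, $\sigma=D$, $L=C_\psi$, and
$\delta'=\delta/(4SN)$. Bernoulli's inequality gives
$\ell\le C_\psi^2k\log(1+T/\lambda)$, so
$\ell+2\log(1/\delta')\le C_\psi^2\iota_T$.

(i) With probability at least $1-\delta/(4S)$, \eqref{eq:ellipsoid} holds in all
bins. On $\mathcal E$, Lemma~\ref{lem:taylor} gives $|b_i|\le b$ for
$\bm z=\bm z_j$, and so
\[
  \|\widehat{\bm z}_t^j-\bm z_j\|_{V_t^j}\le\rho+b\,|\Psi_t^j|^{1/2}.
\]
Now use the Cauchy--Schwarz inequality, Lemma~\ref{lem:taylor} at the action
$(j,p)$, and $0\le g\le D$. They give
$|\widehat g_t(j,p)-g(p-u_t)|\le r_t(j,p)$, which implies (i).

(ii) Consider a bin with $n_j\ge1$ recorded rounds. For these rounds, let
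$\omega_t=\min\{1,\|\psi_t\|_{(V_t^j)^{-1}}\}$. Since
$\min\{1,x\}\le2\log(1+x)$ for $x\ge0$, \eqref{eq:potential} gives
$\sum\omega_t^2\le2\ell$, and hence
$\sum\omega_t\le C_\psi\sqrt{2n_j\iota_T}$. The first radius in the bin is $D$.
Because $\rho\ge D$, each later one is at most $(\rho+b\sqrt{n_j})\omega_t+b$.
As $\iota_T\ge1$, the radii in the bin sum to at most
\[
  D+(\rho+b\sqrt{n_j})\,C_\psi\sqrt{2n_j\iota_T}+bn_j\le A_1\sqrt{n_j}+A_2n_j .
\]
Sum over the bins and use $\sum_j\sqrt{n_j}\le\sqrt{Nn}$.
\end{proof}

\subsection{Proofs for the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-\delta$, the event $\mathcal E$ and the bounds of
Proposition~\ref{prop:ucb}(i) hold. In each main round we then have
\[
  \max_p\Rev_t(p)\le\max_{(j,p)}U_t(j,p)=U_t(j_t,p_t)
  \le\Rev_t(p_t)+2B\,r_t(j_t,p_t).
\]
Sum this using Proposition~\ref{prop:ucb}(ii), and charge $BD$ to each of the at
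most $T_{\rm exp}$ pilot rounds. This proves \eqref{eq:upper}.

Under the stated tuning, each of $\sqrt{NT}$, $T(h^\beta+\eta^2)$, and
$\eta^{-2}$ is $\mathcal O(T^\alpha)$. For the last, note that
$\max\{2,\beta\}\le\beta+1$. Finally, $\log(1+x)\ge x/(1+x)$ gives
$T_{\rm exp}\le\ell_0(1+\gamma_T^2\eta^{-2})$, and \eqref{eq:rate} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ldp}]
Proposition~\ref{prop:ucb} applies to each layer, and its part (i) holds in all
$S$ layers with probability at least $1-\delta$. We work on this event.

The one-period bound is the usual elimination argument. When layer $s$ is
passed, each candidate has $0\le U_t-\Rev_t\le2BD_s$. A candidate of highest
revenue therefore survives, and every survivor earns within $4BD_s=8BD_{s+1}$ of
it. Thus a round that stops at layer $s$ loses at most $8BD_s$ against the best
initial candidate; for $s=1$ this is trivial. Moving from an optimal price
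toward the candidate $\widehat u_t$, we meet a candidate within distance
$T^{-1/2}$. The grid thus costs at most $L_{\rm Rev}\sqrt T$ in total. One may
take $L_{\rm Rev}=D+B\max\{L_g,C_g\}$: the argument defining $C_g$ applies at
every expansion point in $\mathcal I_g$, so $|g'|\le C_g$ when $m\ge1$.

Let $n_s$ rounds stop at layer $s$, and put
$\tau=4A_1\sqrt{N/T}+2A_2+D/\sqrt T$. If $D_s>\tau$, then $s<S$, so each of
these rounds has radius above $D_s$. Proposition~\ref{prop:ucb}(ii) gives
$n_sD_s\le A_1\sqrt{Nn_s}+n_sD_s/2$, and hence $n_sD_s\le4A_1^2N/D_s$. Sum this
geometric series, and bound $D_s$ by $\tau$ in the other layers:
\[
  \sum_sn_sD_s\le\frac{8A_1^2N}{\tau}+\tau T\le6A_1\sqrt{NT}+2A_2T+D\sqrt T .
\]
Multiply by $8B$ and add the grid and pilot costs. The tuned bound follows as
before, because $\sqrt T\le T^\alpha$.
\end{proof}

\subsection{Proofs for the Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:baseline}]
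Let $\nu>0$ and $R=\mu/(1+\nu)$. Let $Z$ have mean $R$ and an infinitely
differentiable density supported in $[Re^{-\nu/3},Re^{\nu/3}]$. Let $W$ be
uniform on $(0,1)$ and independent of $Z$. Define
\[
  v=ZQ,\qquad Q=\min\{1/W,\ e^\nu\}.
\]
Since $\E Q=1+\nu$, we have $\E v=\mu$. The valuation lies in
$[Re^{-\nu/3},Re^{4\nu/3}]$, which shrinks to $\{\mu\}$ as $\nu\to0$. Fix $\nu$
so small that $|v-\mu|\le B_\epsilon$.

Conditioning on $Q$ gives $G_0(p)=\E[G_Z(p/Q)]$, where $G_Z$ is the survival
function of $Z$. Each derivative of $G_Z$ is bounded and $Q\ge1$, so $G_0$ is
infinitely differentiable. Conditioning instead on $Z$ gives, for $p\ge0$,
\[
  pG_0(p)=\E\bigl[\min\{p,Z\}\,\ind\{p\le e^\nu Z\}\bigr]\le\E Z=R .
\]
Equality holds when $Z\le p\le e^\nu Z$ almost surely. This is the case between
$p_L=Re^{\nu/3}$ and $p_U=Re^{2\nu/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
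\emph{Step 1: The instances.}
Fix an infinitely differentiable $\varphi:\R\to[-1,1]$ that is supported in
$(0,1)$, is odd about $1/2$, and attains the value $1$. Let
\[
  K=4\lceil T^{1/(2\beta+1)}\rceil,\qquad w=\frac{p_U-p_L}{K},\qquad
  \Delta=\kappa K^{-\beta},
\]
where $\kappa>0$ is a small constant independent of $T$. For $i\in[K]$, put
$s_i=p_L+(i-1)w$, $J_i=(s_i,s_i+w)$, and
\[
  G_i(p)=G_0(p)+\Delta\,\varphi\bigl((p-s_i)/w\bigr).
\]
On $[p_L,p_U]$ we have $G_0'\le-R/p_U^2$. Since $\beta\ge1$, the slope of the
bump is at most $\kappa\|\varphi'\|_\infty/(p_U-p_L)$. For small $\kappa$, the
function $G_i$ is therefore nonincreasing. It agrees with $G_0$ outside $J_i$
and $\int\varphi=0$, so it is the survival function of a law with the same
support bounds and the same mean. Monotonicity also gives
$R/p_U\le G_i\le R/p_L<1$ on $J_i$.

Let $L_\varphi$ be the $(\beta-m)$-H\"older constant of $\varphi^{(m)}$ on $\R$.
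The $m$th derivative of the bump has H\"older constant
$\Delta w^{-\beta}L_\varphi=\kappa(p_U-p_L)^{-\beta}L_\varphi$. As $G_0$ is
fixed and smooth, all the links $DG_i(\mu+\cdot)$ satisfy
Assumption~\ref{ass:smooth} with one constant $\bar L_g$, independent of $i$ and
$T$.

\emph{Step 2: The regret.}
Fix a policy. Let $\Prob_i$ be the law of the history under $G_i$, and let $n_i$
count the periods with $p_t\in J_i$. The cells are disjoint, so some $i\in[K]$
has $\E_0n_i\le T/K$. The laws of a period's observation under $G_0$ and $G_i$
differ only when $p_t\in J_i$. Use the chain rule for relative entropy and the
bound
$\mathrm{KL}(\mathrm{Bern}(a)\,\|\,\mathrm{Bern}(a'))\le(a-a')^2/(a'(1-a'))$.
With $c_0=(R/p_U)(1-R/p_L)$ and $\kappa$ small, they give
\[
  \mathrm{KL}(\Prob_0\,\|\,\Prob_i)\le\frac TK\cdot\frac{\Delta^2}{c_0}
  \le\frac{\kappa^2}{c_0}\le\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. Hence
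$\E_in_i\le T/K+T/4\le T/2$. Under $G_i$, the price at the top of the bump earns
at least $D(R+p_L\Delta)$, while every price outside $J_i$ earns at most $DR$.
Since $K\le8T^{1/(2\beta+1)}$,
\[
  \E_i[\Reg(T)]\ge\frac{Dp_L\Delta T}{2}
  \ge\frac{Dp_L\kappa}{2\cdot8^\beta}\,T^\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take
$\lambda=1$ and $\delta=1/T$ in \eqref{eq:rate}. Then $\gamma_T^2$ and $\iota_T$
are $\mathcal O(\log T)$, and the failure event adds at most $BD$ to the
expected regret.
\end{proof}

\end{document}
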